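\documentclass[12pt, leqno]{amsart}
\usepackage{amssymb}

\DeclareMathOperator{\pf}{pf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\newcommand{\CC}{\mathbb C}
\newcommand{\MM}{\mathcal M}

\newtheorem{thm}{Theorem}[section]
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\makeatletter
\let\c@equation\c@thm
\makeatother
\numberwithin{equation}{section}

\begin{document}

\title[Truncations for Bird's algorithm]{Which truncations make Bird's algorithm compute the characteristic polynomial?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
Bird's division-free algorithm alternates matrix multiplication with a fixed linear truncation. The traces of its iterates give the characteristic polynomial. We find all linear maps on complex $n\times n$ matrices which have this property of the truncation. They form finitely many conjugacy classes, indexed by cyclic discrete interval exchanges with flips, and each class contains an equally simple algorithm valid over every commutative ring. A map has the property as soon as its second and third traces are correct.

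For exactly $2^{n-2}$ of the classes the iteration terminates, as Bird's does. When $n$ is even, each of these also contains a map which computes Pfaffians by Prze\'zdziecki's iteration. Among the terminating classes, Bird's is the only one of least rank.

\vspace{7pt}
{\bf Mathematics Subject Classification.} 15A15, 15A30, 17C50.

\vspace{7pt}
{\bf Keywords.}
Division-free algorithms, Characteristic polynomial, Pfaffian, Jordan algebras, Interval exchanges.

\section{Introduction}

Let $n\geq2$, let $M_n$ be the space of complex $n\times n$ matrices, and let $E_{ij}$ be the matrix units. A linear map $\tau\colon M_n\to M_n$ defines the iteration
$$
  F^1_A=A,\qquad F^{p+1}_A=\tau(F^p_A)A,
$$
and its alternating version
$$
  F^{1,0}_{A,B}=A,\qquad F^{p,p}_{A,B}=\tau(F^{p,p-1}_{A,B})B,\qquad
  F^{p+1,p}_{A,B}=\tau(F^{p,p}_{A,B})A.
$$
Bird's truncation $\mu$ keeps the entries of $X=[x_{ij}]$ above the diagonal, erases those below it, and puts $-\sum_{k>i}x_{kk}$ in position $(i,i)$. Write $\det(I-tA)=1+\sum_{p\geq1}c_p(A)t^p$, so that $c_p=0$ for $p>n$. Part (2) of the following theorem is due to Bird \cite{bird}, and parts (1) and (3) to Prze\'zdziecki \cite{prz}.

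\begin{theorem}[Bird, Prze\'zdziecki]\label{theorem-known}
For $\tau=\mu$ we have
\begin{enumerate}
\item $\tr F^p_A=-c_p(A)$ for all $p\geq1$;
\item $F^n_A=(-1)^{n-1}\det A\cdot E_{11}$;
\item $F^{m,m}_{A,B}=-\pf A\cdot\pf B\cdot E_{11}$ if $n=2m$ and $A$, $B$ are skew-symmetric.
\end{enumerate}
\end{theorem}

We ask which other maps could stand in place of $\mu$. Call $\tau$ \emph{characteristic} if it satisfies (1) for all $A$. Its \emph{conjugates} $X\mapsto P\tau(P^{-1}XP)P^{-1}$ are then characteristic too.

An \emph{exchange} is a permutation $\pi$ of $[0..n]$ together with a partition of $[0..n]$ into intervals, called \emph{blocks}, such that $\pi$ maps each block monotonically onto an interval, and $\{0\}$ and $\{\pi^{-1}0\}$ are blocks. A block with at least two elements on which $\pi$ decreases is \emph{flipped}. The exchange is \emph{cyclic} if $\pi$ is an $(n+1)$-cycle.

Let $z=(i,j)$ be a position. If $i$ and $j$ lie in the same block, we put $\pi z=(\pi j,\pi i)$ when this block is flipped and $\pi z=(\pi i,\pi j)$ when it is not. Otherwise $\pi z$ is undefined. This partial map is injective and preserves $j-i$. For a cyclic exchange and $z=(i,j)\in[1..n]^2$ define
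\begin{equation}\label{equation-mu}
  \mu_\pi(X)_z=\begin{cases}
    x_z+x_{\pi^{-1}z}+x_{\pi^{-2}z}+\cdots & \text{if } i<j,\\
    -x_{\pi z}-x_{\pi^2z}-\cdots & \text{if } i\geq j.
  \end{cases}
\end{equation}
Each sum continues as long as the positions are defined and different from $(0,0)$. It is finite because the orbit of every index passes through $0$. Our main result is

\begin{theorem}\label{theorem-main}
For a linear map $\tau\colon M_n\to M_n$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\tr F^2_A=-c_2(A)$ and $\tr F^3_A=-c_3(A)$ for all $A$;
\item[(b)] $\tau$ is characteristic;
\item[(c)] $\tau$ is conjugate to $\mu_\pi$ for a cyclic exchange $\pi$.
\end{enumerate}
The exchange in {\rm(c)}, including its blocks, is unique.
\end{theorem}

Call an exchange a \emph{rotation} if $\pi i\equiv i+1\pmod{n+1}$ for all $i$. There are $2^{n-2}$ rotations, one for each partition of $[1..n-1]$ into intervals. The finest partition gives Bird's $\mu$. The coarsest gives
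$$
  \beta(X)_{ij}=\begin{cases}
    x_{ij}+x_{i-1,j-1}+x_{i-2,j-2}+\cdots & \text{if } i<j,\\
    -x_{i+1,j+1}-x_{i+2,j+2}-\cdots & \text{if } i\geq j.
  \end{cases}
$$

\begin{theorem}\label{theorem-det}
Let $\tau=\mu_\pi$ for a cyclic exchange $\pi$. If $\pi$ is a rotation, then $F^n_A=(-1)^{n-1}\det A\cdot E_{11}$ and $F^{n+1}_A=0$. Otherwise no $F^p_A$ vanishes identically in $A$, and $F^n_A$ is not $\det A$ times a constant matrix.
\end{theorem}

For $\alpha\subseteq[1..n]$ let $A[\alpha]$ be the corresponding principal submatrix.

\begin{theorem}\label{theorem-pf}
Let $n=2m$ and $\tau=\mu_\pi$ for a rotation $\pi$. Let $T$ be the matrix of the permutation of $[1..n]$ which reverses $\pi J$ for each block $J\neq\{n\}$. Then for skew-symmetric $A$ and $B$,
\begin{align*}
  F^{m,m}_{AT,BT}&=-\det T\cdot\pf A\cdot\pf B\cdot E_{11},\\
  \tr F^{p,p}_{AT,BT}&=-\sum\big\{\pf A[\alpha]\cdot\pf (TBT)[\alpha]\bigm| |\alpha|=2p\big\}.
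\end{align*}
\end{theorem}

\begin{corollary}\label{corollary}
Exactly $2^{n-2}$ conjugacy classes of linear maps $M_n\to M_n$ contain a map for which all of Theorem \ref{theorem-known} holds. Such a map has rank at least $\binom{n+1}2-1$, with equality if and only if it is conjugate to $\mu$.
\end{corollary}

The classification is over $\CC$, but the identities satisfied by $\mu_\pi$ have integer coefficients, so they hold over every commutative ring (skew-symmetric matrices are assumed to have zero diagonal). Running sums evaluate $\mu_\pi$ in $O(n^2)$ additions, so the new algorithms have the same asymptotic cost as Bird's. They do not compete in speed with that of Villard \cite{villard}, who computes the characteristic polynomial without divisions at the cost of matrix multiplication. We do not classify the maps which satisfy (2) or (3) without satisfying (1).

We know of no earlier work on this question, but the answer has close relatives in the theory of the Yang--Baxter equation. The off-diagonal part of (\ref{equation-mu}) has the shape of the $r$-matrices of Belavin and Drinfeld \cite{bd}, and cyclic exchanges without flips are a variant of Schedler's associative triples \cite{schedler}. Up to conventions, $\beta$ is the Cremmer--Gervais $r$-matrix, which Ogievetsky and Popov \cite{op} relate to B\'ezout and Rota--Baxter operators. We assume no such equation. Our proof shows that a characteristic map is a Rota--Baxter operator for the Jordan product of matrices. For $n=2$ such operators were classified by Gubarev and Panasenko \cite{gp}. The Jordan product is what allows flips, and they do occur: take $n=4$ and the cycle $(0\,1\,4\,2\,3)$ with the block $\{1,2\}$.

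\section{Proof of Theorem \ref{theorem-main}}

We turn $\tau$ into a linear space of pairs of matrices with equal spectra. Our use of the trace form follows the proof of Gerstenhaber's theorem on nilpotent spaces by Mathes, Omladi\v c and Radjavi \cite{mor}. Lemma \ref{lemma-standard} below is a Jordan analogue of Karolinsky's description of Lagrangian subalgebras \cite{karolinsky}.

Let $\MM=\CC\oplus M_n$, viewed as an algebra of block diagonal matrices indexed by $[0..n]$. We write $G'$ for the $n\times n$ part of $G\in\MM$. A pair $(P,Q)\in GL_n\times GL_n$ acts on $\MM\times\MM$ by conjugating the two $n\times n$ parts, and we denote this action by a dot. Put $s(G,H)=\tr G-\tr H$. Let $W(\tau)\subset\MM\times\MM$ consist of the pairs
\begin{equation}\label{equation-W}
  G=(c-\tr X)\oplus(cI+\tau X),\qquad H=c\oplus(cI+\tau X-X),
\end{equation}
where $c\in\CC$ and $X\in M_n$. Since $c=h_{00}$ and $X=G'-H'$, this space has dimension $n^2+1$ and determines $\tau$. It contains the identity. Conjugating $\tau$ by $P$ replaces $W(\tau)$ with $(P,P)\cdot W(\tau)$.

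\begin{lemma}\label{lemma-traces}
Let $k\geq1$. We have $\tr F^p_A=-c_p(A)$ for all $A$ and $p\leq k$ if and only if $s(w^p)=0$ for all $w\in W(\tau)$ and $p\leq k$.
\end{lemma}

\begin{proof}
The formal series $X=\sum_pF^p_A$ satisfies $X=(I+\tau X)A$. Thus $A\mapsto X$ is a formal change of variables with inverse $A=(I+\tau X)^{-1}X$. The first condition says that $\det(I-A)\equiv1-\tr X$ modulo terms of degree greater than $k$. After multiplication by $\det(I+\tau X)$ it becomes
$$
  \det(I+\tau X-X)\equiv(1-\tr X)\det(I+\tau X).
$$
Taking logarithms, we see that this is the second condition for those $w$ which have $c=0$. The binomial formula and $s(1)=0$ extend it to all $c$.
\end{proof}

For any exchange $\pi$, let $\mathfrak p\subset\MM\times\MM$ consist of the pairs in which $G$ is block upper triangular with respect to the blocks, and $H$ is block lower triangular with respect to their images. Let $\mathfrak n\subset\mathfrak p$ consist of the pairs with zero diagonal blocks, and let
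$$
  W_\pi=\{(G,H)\in\mathfrak p\mid g_z=h_{\pi z}\text{ whenever $\pi z$ is defined}\}.
$$
In other words, $H[\pi J]=G[J]$ for an unflipped block $J$, and $H[\pi J]=\theta(G[J])$ for a flipped one, where $\theta$ is the reflection in the antidiagonal. Note that $\theta$ is transposition followed by a conjugation. Hence $s(w^p)=0$ for all $w\in W_\pi$ and all $p$. Counting entries gives $\dim W_\pi=n^2+1$.

\medskip
{\bf Proof that (c) implies (b).}
By Lemma \ref{lemma-traces} and the count of dimensions, it suffices to show that $W_\pi\subseteq W(\mu_\pi)$ for cyclic $\pi$. Let $(G,H)\in W_\pi$ and $X=G'-H'$. Subtracting a multiple of the identity, we may assume that $h_{00}=0$. For $z=(i,j)\in[1..n]^2$ we have
\begin{equation}\label{equation-recursion}
  g_z=x_z+g_{\pi^{-1}z}\quad(i<j),\qquad
  g_z=g_{\pi z}-x_{\pi z}\quad(i\geq j),
\end{equation}
where a term is omitted if its position is undefined or equal to $(0,0)$. Iterating gives $G'=\mu_\pi(X)$, and $s(G,H)=0$ gives $g_{00}=-\tr X$. Thus $W_\pi=W(\mu_\pi)$.

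\medskip
Since (b) trivially implies (a), we now assume (a) and write $W=W(\tau)$. The case $p=1$ of (1) always holds, so Lemma \ref{lemma-traces} applies with $k=3$. The symmetric form $s(vw)$ is nondegenerate on $\MM\times\MM$, which has dimension $2\dim W$. Therefore $s(w^2)=0$ implies $W=W^\perp$. Polarizing $s(w^3)=0$ gives $s(w^2v)=0$ for $v,w\in W$, so $w^2\in W$. Hence $W$ is closed under the Jordan product $v\circ w=\frac12(vw+wv)$.

We use two classical facts. A linear space of nilpotent matrices closed under $\circ$ annihilates a nonzero vector (Jacobson \cite[Chapter II]{jacobson}). A linear bijection of $M_d$ preserving $\circ$ is an automorphism or an anti-automorphism (Herstein \cite{herstein}), and thus a conjugation, possibly composed with $\theta$. The next lemma is also standard.

\begin{lemma}\label{lemma-simple}
A Jordan subalgebra $\mathcal J\subseteq M_d$ which contains $I$ and has no invariant subspace other than $0$ and $\CC^d$ is simple.
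\end{lemma}

\begin{proof}
Let $K$ be an ideal and $L$ its orthogonal space in $\mathcal J$ for the form $\tr(xy)$. Since $\tr((x\circ y)z)=\tr(x(y\circ z))$, both $L$ and $R=K\cap L$ are ideals. Each $r\in R$ is nilpotent, as $\tr r^k=0$ for $k\geq2$. Thus the common kernel of $R$ is nonzero. It is invariant under $\mathcal J$ because $rx=2\,r\circ x-xr$. Hence $R=0$, so $\mathcal J=K\oplus L$ and $K\circ L=0$.

Let $e$ be the component of $I$ in $K$. Then $e\circ x=x$ on $K$ and $e\circ x=0$ on $L$. In particular $e^2=e$, and multiplying these relations by $e$ on either side shows that $e$ commutes with $\mathcal J$. So $e$ is $0$ or $I$, and $K$ is $0$ or $\mathcal J$.
\end{proof}

\begin{lemma}\label{lemma-standard}
We have $W=(P,Q)\cdot W_\pi$ for some exchange $\pi$ and $P,Q\in GL_n$.
\end{lemma}

\begin{proof}
Choose maximal chains of invariant subspaces for the two actions of $W$ on $\CC^n$. After a conjugation, every $G$ is block upper triangular and every $H$ is block lower triangular. Define $\mathfrak p$ and $\mathfrak n$ by these two partitions. The diagonal blocks, including $g_{00}$ and $h_{00}$, give Jordan homomorphisms $\rho_a\colon W\to M_{d_a}$, whose images are simple by Lemma \ref{lemma-simple}. From $W\subseteq\mathfrak p$ we get $\mathfrak n=\mathfrak p^\perp\subseteq W$, and
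$$
  \dim W/\mathfrak n=\tfrac12\dim\mathfrak p/\mathfrak n=\tfrac12\sum_a d_a^2.
$$

Let $K_1,\dots,K_r$ be the distinct kernels of the $\rho_a$. They are maximal ideals with intersection $\mathfrak n$. Fix $k$. For each $l\neq k$ choose an element of $K_l$ congruent to $1$ modulo $K_k$, and let $y$ be their Jordan product in any order. Then $\rho_a(y)=I$ if $\ker\rho_a=K_k$, and $\rho_a(y)=0$ otherwise. Since $s(y)=0$, the ideal $K_k$ is the kernel of at least one block of $G$ and at least one block of $H$. Consequently
$$
  \dim W/\mathfrak n\leq\sum_k\dim W/K_k
  \leq\sum_k\min\{d_a^2\mid\ker\rho_a=K_k\}\leq\tfrac12\sum_ad_a^2,
$$
and equality holds throughout.

It follows that each $K_k$ is the kernel of exactly one block $\rho_a$ of $G$ and one block $\rho_b$ of $H$, that $d_a=d_b$, and that both maps are onto. So $\rho_b$ is $\rho_a$ followed by a Jordan automorphism of $M_{d_a}$. Conjugating $H$ by a block diagonal matrix, we make each of these automorphisms the identity or $\theta$. The pairing of blocks now defines an exchange $\pi$ with $W\subseteq W_\pi$, and the dimensions agree.
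\end{proof}

{\bf Proof that (a) implies (c).}
After conjugating $\tau$ we have $W=(I,Q_0)\cdot W_\pi$. We must show that $\pi$ is cyclic and remove $Q_0$.

Let $\Gamma^+\subset W_\pi$ be given by $h_{00}=0$. Define $\Gamma^-$ in the same way, but with $H[\pi J]=-\theta(G[J])$ for the flipped blocks. Both spaces have dimension $n^2$. For $Q\in M_n$ let $f^\pm(Q)$ be the determinant, in fixed bases, of
$$
  L^\pm_Q\colon\Gamma^\pm\to M_n,\qquad (G,H)\mapsto G'Q-QH'.
$$
By (\ref{equation-W}), the matrix $G'-Q_0H'Q_0^{-1}$ takes every value in $M_n$ on $\Gamma^+$. Hence $f^+(Q_0)\neq0$.

Let $N$ be the algebraic group of invertible pairs $(U,V)\in\mathfrak p$ such that $v_{00}=1$, $V[\pi J]=U[J]$ for unflipped $J$, and $V[\pi J]=\theta(U[J])^{-1}$ for flipped $J$. Its Lie algebra is $\Gamma^-$. It acts on $M_n$ by $Q\mapsto U'QV'^{-1}$, and the image of $L^-_Q$ is the tangent space to the orbit of $Q$.

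Conjugation by $(U,V)\in N$ preserves $W_\pi$, $\Gamma^+$ and $\Gamma^-$. Its determinant on either $\Gamma^\pm$ equals its determinant on $\mathfrak n$, since $\Gamma^\pm/\mathfrak n$ is a sum of full matrix spaces on which it acts by conjugation. We also have
$$
  L^\pm_{U'QV'^{-1}}(UGU^{-1},VHV^{-1})=U'L^\pm_Q(G,H)V'^{-1}.
$$
Therefore
\begin{equation}\label{equation-character}
  f^\pm(U'QV'^{-1})=\chi(U,V)f^\pm(Q),
\end{equation}
with the same nonzero factor $\chi(U,V)$ for both signs.

We claim that the orbits of diagonal matrices have Zariski dense union in $M_n$. It suffices to show that for $D=\diag(2,4,\dots,2^n)$ the image $\mathcal Y$ of $L^-_D$ contains every off-diagonal $E_z$, for then the action map $N\times\{\text{diagonal matrices}\}\to M_n$ has surjective differential at $(1,D)$. If $z=(i,j)$ and $\pi z=(k,l)$, then $(E_z,\pm E_{\pi z})\in\Gamma^-$ for one of the signs, so
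$$
  2^jE_z\equiv\pm2^kE_{\pi z}\pmod{\mathcal Y}.
$$
The partial map $\pi$ divides the off-diagonal positions into paths and cycles. If $z$ ends a path above the diagonal, then $(E_z,0)\in\mathfrak n$. If $z$ begins a path below the diagonal, then $(0,E_z)\in\mathfrak n$. In both cases $E_z\in\mathcal Y$, and the rest of the path follows. Around a cycle of length $r$ we get $E_z\equiv\pm2^{r(i-j)}E_z$, so again $E_z\in\mathcal Y$. This proves the claim.

Suppose that the permutation $\pi$ has a cycle avoiding $0$, and let $Z$ be the diagonal matrix of its indicator function. Then $(Z,Z)$ lies in $\Gamma^+$ and is annihilated by $L^+_Q$ for every diagonal $Q$. By (\ref{equation-character}) and the claim, $f^+$ vanishes identically, a contradiction. So $\pi$ is cyclic.

An element of $\ker L^-_I$ satisfies (\ref{equation-recursion}) up to signs, with $X=0$. Hence $G'=H'=0$, and then $g_{00}=h_{\pi0,\pi0}=0$. Thus $f^-(I)\neq0$ and the orbit of $I$ is Zariski open. By (\ref{equation-character}) the ratio $f^+/f^-$ is constant on this orbit, so $f^+$ is a scalar multiple of $f^-$. Therefore $f^-(Q_0)\neq0$, and the orbit of $Q_0$ is open as well. The two orbits must meet, so $Q_0=U'V'^{-1}$ for some $(U,V)\in N$. Finally,
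$$
  W=(I,Q_0)\cdot(U',V')\cdot W_\pi=(U',U')\cdot W(\mu_\pi),
$$
which is (c).

\medskip
{\bf Proof of uniqueness.}
The elements of $W_\pi$ of the form $(G,0)$ or $(0,H)$ are exactly those in $\mathfrak n$ of this form. They determine the two flags which define $\mathfrak p$. So if a conjugation carries $W_\pi$ to the space of another exchange, the partitions agree and the conjugation induces an inner automorphism of each diagonal block. It changes neither the pairing of the blocks nor whether two paired blocks are related by an automorphism or an anti-automorphism. These data determine $\pi$. \qed

\section{Proof of Theorem \ref{theorem-det}}\label{section-det}

If $F^n_A=\det A\cdot E$ for a constant $E$, then $0=\tr F^{n+1}_A=\det A\cdot\tr(\mu_\pi(E)A)$ for all $A$. Hence $\mu_\pi(E)=0$ and $F^{n+1}_A=0$. It remains to show that only rotations terminate, and to compute $F^n_A$ for them.

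\medskip
{\bf Only rotations terminate.}
Suppose that some $F^p_A$ vanishes identically. Then $X=\sum_kF^k_A$ is a polynomial in $A$, and so is the pair $(G,H)\in W_\pi$ given by (\ref{equation-W}) with $c=1$. It satisfies $H'=G'(I-A)$. Fix $z=(i,j)$ with $1\leq i<j\leq n$ and take
$$
  I-A=\diag(y_1,\dots,y_n)+E_{ij},
$$
where the $y_k$ are indeterminates. Since $\mu_\pi$ preserves upper triangular matrices, $G'$ is upper triangular, and $h_{kk}=g_{kk}y_k$ for $k\geq1$. Together with $g_{kk}=h_{\pi k,\pi k}$ and $h_{00}=1$ this gives
$$
  g_{ii}=y_{\pi i}\,y_{\pi^2i}\cdots,
$$
where the product stops before the index $0$.

Let $r\geq0$ be the largest integer for which $\pi^{-r}z$ is defined. Then $h_{\pi^{-r}z}=0$. At a position $(k,l)\neq z$ with $l-k=j-i$ we have $h_{kl}=g_{kl}y_l$. So for $1\leq q\leq r$, the vanishing of $h_{\pi^{-q}z}$ implies that of $g_{\pi^{-q}z}=h_{\pi^{-q+1}z}$. We arrive at
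$$
  0=h_{ij}=g_{ij}y_j+g_{ii}.
$$
Thus $y_j$ divides $g_{ii}$, which means that $j$ comes after $i$ in the sequence $\pi0,\pi^20,\dots,\pi^n0$. This holds for all $i<j$, so $\pi$ is a rotation.

\medskip
{\bf The map $\beta$.}
Let $S=\sum_iE_{i,i+1}$. We encode an $n\times n$ matrix $Z$ by the row vector $Z(\lambda)=(1,\lambda,\dots,\lambda^{n-1})Z$.

\begin{lemma}\label{lemma-beta}
If $Z(\lambda)(I-\lambda S)$ and $X(\lambda)$ agree except possibly in the first entry, then $Z=z_{nn}I+\beta(X)$.
\end{lemma}

\begin{proof}
Comparing powers of $\lambda$ in the $j$-th entry, $j\geq2$, gives $z_{n,j-1}=0$ and $z_{ij}-z_{i-1,j-1}=x_{ij}$, where $z_{0,j-1}=0$. Sum these relations along the diagonals, towards the first row if $i<j$ and towards the last row otherwise.
\end{proof}

Let $Z(\lambda)$ be the first row of $\adj(I-\lambda S-A)$. It has total degree at most $n-1$ in $\lambda$ and the entries of $A$, so it encodes a matrix $Z$ whose last row does not depend on $A$. For $A=0$ we have $Z=I$, hence $z_{nn}=1$. The vector $Z(\lambda)(I-\lambda S-A)$ vanishes outside its first entry, so Lemma \ref{lemma-beta} gives $Z=I+\beta(ZA)$. Comparing homogeneous parts, we obtain $ZA=\sum_pF^p_A$. The part of $Z$ of degree $n-1$ in $A$ is $E_{11}\adj(-A)$. Therefore $F^n_A=(-1)^{n-1}\det A\cdot E_{11}$.

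\medskip
{\bf The other rotations.}
Number the blocks in $[1..n-1]$ from left to right, and let $\sigma(i)$ be the number of the block containing $i$. For $\varepsilon\neq0$ put
\begin{gather*}
  a(i)=\sigma(1)+\dots+\sigma(i-1),\qquad
  P=\diag(\varepsilon^{a(1)},\dots,\varepsilon^{a(n)}),\\
  \beta_\varepsilon(X)=P^{-1}\beta(PXP^{-1})P.
\end{gather*}
In passing from $\beta(X)_{ij}$ to $\beta_\varepsilon(X)_{ij}$, the term $x_{i-k,j-k}$ for $i<j$ and the term $x_{i+k,j+k}$ for $i\geq j$ are multiplied by $\varepsilon$ to the powers
$$
  \sum_{l=1}^{k}\big(\sigma(j-l)-\sigma(i-l)\big)
  \quad\text{and}\quad
  \sum_{l=0}^{k-1}\big(\sigma(i+l)-\sigma(j+l)\big),
$$
respectively. All summands are nonnegative, and the exponent is zero exactly when the term occurs in (\ref{equation-mu}). So $\beta_\varepsilon$ is a polynomial in $\varepsilon$, and $\beta_0=\mu_\pi$. Since $P$ commutes with $E_{11}$, the formula for $F^n_A$ holds for $\beta_\varepsilon$ when $\varepsilon\neq0$, and hence also when $\varepsilon=0$. \qed

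\section{The Pfaffian and the Pfaffian characteristic polynomial}

\begin{proof}[Proof of Theorem \ref{theorem-pf}]
We first prove both formulas for $\tau=\beta$ and an arbitrary Hankel matrix $T=[t_{i+j}]$. Put $C=TBT$, so that $\pf C=\det T\cdot\pf B$, and consider the skew-symmetric matrix
$$
  \Omega(\lambda)=\left[\begin{array}{cc}
    A & I-\lambda S\\ -(I-\lambda S)^{\top} & -C
  \end{array}\right].
$$
Let $\varphi(\lambda)=\pm\pf\Omega(\lambda)$, with the sign chosen so that $\varphi=1$ for $A=C=0$. We have the well-known expansion
\begin{equation}\label{equation-phi}
  \varphi(0)=\sum\big\{\pf A[\alpha]\cdot\pf C[\alpha]\bigm| |\alpha|\text{ even}\big\}.
\end{equation}
Indeed, the matchings which join $i$ to $n+i$ exactly for $i\notin\alpha$, where $|\alpha|=2p$, contribute $(-1)^{p(2p-1)}\pf A[\alpha]\cdot\pf(-C[\alpha])$.

The Laplace-type expansion of the Pfaffian \cite[Appendix D]{fulton} provides a row vector $(Z(\lambda),Y(\lambda))$ whose product with $\Omega(\lambda)$ is $\varphi(\lambda)$ in position $n+1$ and zero elsewhere. Its entry in position $n+1$ is zero, and its other entries are, up to sign, Pfaffians of principal submatrices of order $2n-2$. Thus
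\begin{align}
  Y(\lambda)(I-\lambda S)^{\top}&=Z(\lambda)A,\label{equation-first}\\
  Z(\lambda)(I-\lambda S)&=Y(\lambda)C+(\varphi(\lambda),0,\dots,0).\label{equation-second}
\end{align}
The entries of this vector have total degree at most $n-1$ in $\lambda$, $A$ and $B$. So they encode matrices $Z$ and $Y$ whose last rows do not depend on $A$ or $B$. For $A=B=0$ the two equations give $Y=0$ and $Z=I$. Hence $z_{nn}=1$ and the last row of $Y$ is zero.

Lemma \ref{lemma-beta} and (\ref{equation-second}) yield $Z=I+\beta(YC)$. Since $T$ is a Hankel matrix, $S^\top T$ and $TS$ agree outside the first row and column. The first entry of $Y(\lambda)$ is zero, so multiplying (\ref{equation-first}) by $T$ shows that $Y(\lambda)T(I-\lambda S)$ and $Z(\lambda)AT$ agree except possibly in the first entry. Lemma \ref{lemma-beta} yields $YT=\beta(ZAT)$. Therefore
$$
  ZAT=AT+\beta(YC)AT,\qquad YC=\beta(ZAT)BT,
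$$
and comparing homogeneous parts gives $YC=\sum_pF^{p,p}_{AT,BT}$.

The first entry of (\ref{equation-second}) at $\lambda=0$ reads
$$
  \varphi(0)=1+\beta(YC)_{11}-(YC)_{11}=1-\tr(YC).
$$
By (\ref{equation-phi}), this is the trace formula. The part of $Y(\lambda)$ of degree $n-1$ in $A$ and $B$ does not involve $\lambda$, so $F^{m,m}_{AT,BT}$ vanishes outside its first row. The part of degree $n$ of (\ref{equation-second}) at $\lambda=0$ shows that this row is $(-\pf A\cdot\pf C,0,\dots,0)$. This completes the case of $\beta$.

Now let $\pi$ be any rotation, with $\sigma$, $a$, $P$ and $\beta_\varepsilon$ as in Section \ref{section-det}. For each image $[u..v]\subseteq[1..n]$ of a block put $t_{u+v}=\varepsilon^{-a(u)-a(v)}$, and let the remaining $t_k$ be zero. Put $\widetilde T=[t_{i+j}]$ and $T_\varepsilon=P\widetilde TP$. Conjugation by $P$ turns the iteration of $\beta_\varepsilon$ on $AT_\varepsilon$, $BT_\varepsilon$ into that of $\beta$ on $(PAP)\widetilde T$, $(PBP)\widetilde T$. Since $P$ is diagonal and $\widetilde T(PBP)\widetilde T=P^{-1}(T_\varepsilon BT_\varepsilon)P^{-1}$, both formulas hold for $\beta_\varepsilon$ and $T_\varepsilon$.

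Let $i\leq j$ and $i+j=u+v$. The $(i,j)$ entry of the symmetric matrix $T_\varepsilon$ is $\varepsilon$ to the power $a(i)+a(j)-a(u)-a(v)$. If $i\geq u$, this exponent is zero, because $\sigma$ is constant on $[u..v-1]$. If $i<u$, it equals
$$
  \big(\sigma(v)+\dots+\sigma(j-1)\big)-\big(\sigma(i)+\dots+\sigma(u-1)\big),
$$
which is positive because $\sigma$ is nondecreasing and $\sigma(v)>\sigma(u-1)$. So $T_\varepsilon$ is a polynomial in $\varepsilon$, and $T_0$ is the permutation matrix of the theorem. Setting $\varepsilon=0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corollary}]
By Theorems \ref{theorem-main} and \ref{theorem-det}, a map satisfying (1) and (2) is conjugate to $\mu_\pi$ for a unique rotation $\pi$, and each such $\mu_\pi$ satisfies (1) and (2). For odd $n$, condition (3) is empty.

For even $n$, the matrix $T$ of Theorem \ref{theorem-pf} is symmetric and fixes the first basis vector. So over $\CC$ we can write $T=Q^\top Q$ with $Q$ commuting with $E_{11}$. The conjugate $\tau(X)=Q\mu_\pi(Q^{-1}XQ)Q^{-1}$ still satisfies (1) and (2). We have $Q^{-1}AQ=\widetilde AT$, where $\widetilde A=Q^{-1}A(Q^{-1})^\top$ is skew-symmetric with Pfaffian $\pf A/\det Q$, and likewise for $B$. As $\det T=(\det Q)^2$, Theorem \ref{theorem-pf} shows that $\tau$ satisfies (3).

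Finally, $W(\mu_\pi)=W_\pi$ shows that for a rotation the image of $\mu_\pi$ consists of all block upper triangular matrices with zero $(n,n)$ entry. Its dimension is $\binom{n+1}2-1+\sum_J\binom{|J|}2$, where $J$ runs over the blocks. The sum vanishes only for $\mu_\pi=\mu$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bd} A. A. Belavin, V. G. Drinfeld, \emph{Triangle equations and simple Lie algebras}, Soviet Sci. Rev. Sect. C Math. Phys. Rev. 4 (1984), 93--165.

\bibitem{bird} R. S. Bird, \emph{A simple division-free algorithm for computing determinants}, Inform. Process. Lett. 111 (2011), 1072--1074.

\bibitem{fulton} W. Fulton, P. Pragacz, \emph{Schubert varieties and degeneracy loci}, Lecture Notes in Math. 1689, Springer, 1998.

\bibitem{gp} V. Gubarev, A. Panasenko, \emph{Rota--Baxter operators on the simple Jordan algebra of matrices of order two}, arXiv:2502.18866.

\bibitem{herstein} I. N. Herstein, \emph{Jordan homomorphisms}, Trans. Amer. Math. Soc. 81 (1956), 331--341.

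\bibitem{jacobson} N. Jacobson, \emph{Lie algebras}, Interscience, 1962.

\bibitem{karolinsky} E. Karolinsky, \emph{A classification of Poisson homogeneous spaces of complex reductive Poisson--Lie groups}, Banach Center Publ. 51 (2000), 103--108.

\bibitem{mor} B. Mathes, M. Omladi\v c, H. Radjavi, \emph{Linear spaces of nilpotent matrices}, Linear Algebra Appl. 149 (1991), 215--225.

\bibitem{op} O. Ogievetsky, T. Popov, \emph{$R$-matrices in rime}, arXiv:0704.1947.

\bibitem{prz} A. J. Prze\'zdziecki, \emph{A simple division-free algorithm for computing Pfaffians}, arXiv:2302.12081.

\bibitem{schedler} T. Schedler, \emph{Trigonometric solutions of the associative Yang--Baxter equation}, arXiv:math/0212258.

\bibitem{villard} G. Villard, \emph{On computing the determinant over a ring}, arXiv:2611.07786.

\end{thebibliography}

\end{document}
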